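# A one-loop proof of the factor 2 guarantee for the minimum satisfiability problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum satisfiability problem (MINSAT) asks for a truth assignment that satisfies as few clauses of a CNF formula as possible. Marathe and Ravi (1996) gave a deterministic polynomial time 2-approximation for it, with clauses of any length, by reducing it to minimum vertex cover (MINVC). We give a simpler proof of their theorem. The algorithm makes the clauses false one after another, overwriting earlier values, and moves whenever it can to a clause that clashes with the previous one. Every clause that ends up true is satisfied by an optimal assignment or immediately precedes a clause that is. No graph, cover, matching or linear program is used. For completeness, we also prove their result that MINVC, MINSAT and Horn-MINSAT admit the same constant performance guarantees.

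*Keywords:* Approximation algorithms; Minimum satisfiability; Vertex cover

## 1. Introduction

Given a formula in conjunctive normal form (CNF), the MINSAT problem is to minimize the number of satisfied clauses. Kohli, Krishnamurti and Mirchandani [8] introduced the problem and proved it NP-hard. They gave a randomized greedy algorithm with expected ratio 2, and a deterministic one whose ratio is the length of the longest clause. The main theorem of Marathe and Ravi [9, Theorem 3.4] is that ratio 2 can be achieved deterministically for all formulas. They also showed that MINSAT is exactly as hard to approximate as MINVC.

Their proof builds a graph on the clauses, translates between assignments and vertex covers, and calls a 2-approximation for MINVC. The shortest earlier proof known to us takes that subroutine to be the maximal matching heuristic of Gavril and Yannakakis (see [5]). Even with the graph suppressed, this proof has three steps:

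1. A family of disjoint clashing pairs of clauses gives a lower bound on the optimum.
2. If the family is maximal, no two of the remaining clauses clash.
3. A set of clauses without clashes can be falsified by a single assignment.

In this paper, we replace these steps by one observation about consecutive clauses. Our algorithm is a single loop that falsifies one clause at a time. It neither builds a lower bound nor selects a set of clauses to be falsified together. The analysis compares its output directly with an optimal assignment, and the factor 2 comes from the two indices $i$ and $i+1$. The earlier proof is already short, so the saving is small in absolute terms. The new one uses no lemma or cited result, and it does not need the assumptions in [9] that the optimum is positive and that no clause is a tautology.

The closest idea in the literature is Savage's theorem [12] that the internal nodes of a depth-first search tree form a 2-approximate vertex cover. Every depth-first order of the clause graph is a possible order for our loop. The usual analysis of Savage's heuristic extracts a matching from the tree, for instance from its odd or even levels [4, Lemma 8]. We keep only the rule "go to an unvisited neighbour if there is one" and dispense with the tree, the backtracking and the matching. Two other ingredients have precedents. Selecting the nodes that have a later neighbour in a list is the heuristic of Avis and Imamura [2]. Repairing a clause and then passing to a clause affected by the repair is familiar from Moser's algorithm for the local lemma [10].

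Other routes to ratio 2 use integer programs with two variables per inequality [6], dependent randomized rounding [3], or a random maximal independent set [13] in the clause graph. Arif et al. [1] study the linear relaxation of MINSAT and, as we recall, also give a linear time 2-approximation. We have not been able to compare with their text, and we claim no priority for the running time obtained below.

Section 2 fixes the terminology. Section 3.1 contains the new proof. Sections 3.2 and 3.3 recover the equivalence with MINVC, using the constructions of [9]. The results of [9] on planar formulas are not treated here.

## 2. Definitions and preliminaries

A *literal* is a variable or its complement, and a *clause* is a disjunction of literals. A *tautology* is a clause that contains a literal together with its complement. Two clauses *clash* if one contains a literal whose complement is in the other.

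**Minimum satisfiability (MINSAT).**
*Instance:* A list $I$ of $m$ clauses over $n$ variables. Repeated clauses, empty clauses and tautologies are allowed.
*Required:* A truth assignment that satisfies the fewest clauses. This number is denoted by $OPT(I)$.

As in [9], Horn-MINSAT is the special case in which each clause has at most one complemented literal.

**Minimum vertex cover (MINVC).**
*Instance:* A simple graph $G$.
*Required:* A smallest set of nodes that meets every edge. Its size is denoted by $\tau(G)$.

A *heuristic* is a deterministic polynomial time algorithm. It has *performance guarantee* $\rho$, where $\rho\ge 1$ is a constant, if the value of its output never exceeds $\rho$ times the optimum.

## 3. Approximability of MINSAT

### 3.1. A heuristic for MINSAT

To *visit* a clause is to set its literals to false one after another, overwriting the current values of their variables. The heuristic is shown in Fig. 1.

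> **Heuristic-Sweep**
>
> Start from any assignment and visit every clause once. After each visit, go to an unvisited clause that clashes with the one just visited, if there is one, and to any unvisited clause otherwise. Output the final assignment.

*Fig. 1. The heuristic. The first clause and all ties are chosen by any fixed rule.*

**Theorem 3.1.** *For every instance $I$ of* MINSAT, *the output of* Heuristic-Sweep *satisfies at most $2\,OPT(I)$ clauses.*

**Proof.** Number the clauses $c_1,\dots,c_m$ in the order visited, and let $b$ be an optimal assignment. Suppose that the output satisfies $c_i$ but $b$ does not. Then $c_i$ is not a tautology, so it was false just after its visit, and the visit to some later clause made one of its literals true. That later clause clashes with $c_i$. By the rule of the heuristic, $c_{i+1}$ also clashes with $c_i$. Since $b$ makes every literal of $c_i$ false, $b$ satisfies $c_{i+1}$.

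Hence every clause satisfied by the output is satisfied by $b$ or immediately precedes a clause satisfied by $b$. There are at most $OPT(I)$ clauses of each kind. □

The heuristic plainly runs in polynomial time, so this completes the proof that MINSAT has a heuristic with performance guarantee 2.

The time can in fact be made linear. Keep a doubly linked list of all unvisited clauses and, for each literal, a doubly linked list of the unvisited clauses containing it. On visiting $c$, unlink it from its $|c|+1$ lists, and look for the next clause at the heads of the lists of the complements of its literals. The total time is $O(n+m+\sum_c |c|)$.

The bound of Theorem 3.1 is attained. Visiting $(x)$, $(\bar x\vee y)$, $(\bar y)$ in this order leaves both variables true and satisfies two clauses, whereas $x=\text{false}$, $y=\text{true}$ satisfies one.

### 3.2. Heuristics obtained from vertex covers

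Marathe and Ravi state their theorem for an algorithm that may start from any 2-approximate vertex cover. We now recover that form, for every ratio $\rho$. The argument is theirs, expressed in terms of visits, and Theorem 3.1 does not depend on it.

For an instance $I$ without tautologies, let $G_I$ be the graph whose nodes are the clauses and whose edges are the clashing pairs.

**Proposition 3.2.** *Let $I$ have no tautologies, and let $K$ be a vertex cover of $G_I$ with $|K|\le\rho\,\tau(G_I)$. An assignment that falsifies every clause outside $K$ can be found in polynomial time, and every such assignment satisfies at most $\rho\,OPT(I)$ clauses.*

**Proof.** Start from any assignment and visit the clauses outside $K$. No two of them clash, so each stays false after its visit. Any assignment that falsifies them all satisfies at most $|K|$ clauses. An optimal assignment satisfies a clause of every clashing pair, so $\tau(G_I)\le OPT(I)$, and therefore $|K|\le\rho\,OPT(I)$. □

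The case $\rho=2$ is Theorem 3.4 of [9] as stated there. If $I$ has $t$ tautologies, we set them aside first, and the resulting assignment satisfies at most $t+\rho\,(OPT(I)-t)\le\rho\,OPT(I)$ clauses.

### 3.3. Tightness of approximation

For the converse, one construction from [9] serves for both general and Horn formulas, and it can be analyzed without reference to $G_I$.

**Theorem 3.3.** *For every constant $\rho\ge1$, if one of* MINVC, MINSAT *and* Horn-MINSAT *has a heuristic with performance guarantee $\rho$, then all three do.*

**Proof.** A heuristic for MINVC gives one for MINSAT by Section 3.2, and Horn-MINSAT is a special case of MINSAT. It remains to pass from Horn-MINSAT to MINVC.

Given a graph $G$, let $I$ have a variable $x_v$ and a clause

$$c_v=\bar x_v\vee\bigvee_{u\text{ adjacent to }v}x_u$$

for each node $v$. Identify an assignment with the set $T$ of nodes whose variables are true. Then $c_v$ is false exactly when $v$ is in $T$ and has no neighbour in $T$. The clauses of two adjacent nodes are thus never both false, so the satisfied clauses always index a vertex cover.

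If $T$ is the complement of a minimum cover, the satisfied clauses index exactly that cover. Hence $OPT(I)=\tau(G)$, and an assignment satisfying at most $\rho\,OPT(I)$ clauses yields a cover of size at most $\rho\,\tau(G)$. □

Khot and Regev [7] showed that, assuming the Unique Games Conjecture, MINVC is NP-hard to approximate within any constant below 2. A recent preprint [11] states the same conclusion without the conjecture. By Theorem 3.3, either statement carries over to MINSAT and Horn-MINSAT. None of the proofs above uses these results.

## References

[1] U. Arif, R. Benkoczi, D.R. Gaur and R. Krishnamurti, On the minimum satisfiability problem, in: *Algorithms and Discrete Applied Mathematics (CALDAM 2020)* (Springer, 2020).

[2] D. Avis and T. Imamura, A list heuristic for vertex cover, *Oper. Res. Lett.* **35** (2007) 201–204.

[3] D. Bertsimas, C. Teo and R. Vohra, On dependent randomized rounding algorithms, *Oper. Res. Lett.* **24** (1999) 105–114.

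[4] M. Cygan, Deterministic parameterized connected vertex cover, arXiv:1202.6642 (2012).

[5] M.R. Garey and D.S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness* (Freeman, San Francisco, CA, 1979).

[6] D.S. Hochbaum, N. Megiddo, J. Naor and A. Tamir, Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality, *Math. Programming* **62** (1993) 69–83.

[7] S. Khot and O. Regev, Vertex cover might be hard to approximate to within $2-\varepsilon$, *J. Comput. System Sci.* **74** (2008) 335–349.

[8] R. Kohli, R. Krishnamurti and P. Mirchandani, The minimum satisfiability problem, *SIAM J. Discrete Math.* **7** (1994) 275–283.

[9] M.V. Marathe and S.S. Ravi, On approximation algorithms for the minimum satisfiability problem, *Inform. Process. Lett.* **58** (1996) 23–29.

[10] R.A. Moser, A constructive proof of the Lovász local lemma, in: *Proceedings 41st Annual ACM Symposium on Theory of Computing* (2009) 343–350.

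[11] OpenAI, The factor-two hardness threshold for vertex cover, Preprint, github.com/openai/math (2026).

[12] C. Savage, Depth-first search and the vertex cover problem, *Inform. Process. Lett.* **14** (1982) 233–235.

[13] N. Veldt, Growing a random maximal independent set produces a 2-approximate vertex cover, arXiv:2209.04673 (2022).
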